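# Trimmed Likelihood Regression with an Estimated Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted trimmed likelihood estimator for linear regression with exponential power errors is studied when the exponent $q\in[1,\infty]$ is estimated as well. For regressors in general position and the usual range of trimming, its breakdown point is the same as for known $q$. A sharp threshold is found for equal weights, bounded random regressors, and independent errors with a smooth, symmetric, strictly unimodal and log-concave density. The estimator is $\sqrt n$-consistent if and only if the error density at the trimming point is less than $e^{\gamma-1}=0.655\ldots$ times its average over the retained range, where $\gamma$ is Euler's constant. Above this value the estimated exponent diverges and the estimator is asymptotically equivalent to least quantile of squares, with rate $n^{1/3}$. This happens for every such density when the breakdown point is maximal, and for normal errors when 27% or more of the sample is trimmed. At the threshold itself a joint cube-root limit law is obtained. Suitably decreasing weights restore the rate $\sqrt n$ with the same breakdown point.

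*Mathematics Subject Classification:* Primary 62F35; Secondary 62J05, 62F12.

*Keywords:* Breakdown point, Trimmed likelihood, Exponential power distribution, Least Median of Squares, Cube-root asymptotics.

## 1 Introduction

The Least Median of Squares (LMS) and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984) resist the same amount of contamination, but differ greatly in accuracy. The LTS estimator converges at the rate $\sqrt n$. The LMS estimator converges only at the rate $n^{1/3}$, as Kim and Pollard (1990) proved, and so does the Least Quantile of Squares (LQS) estimator, which uses another order statistic.

Neykov and Neytchev (1990) and Hadi and Luceño (1997) applied trimming to the likelihood. Breakdown points of such estimators were studied by Vandev (1993), Müller (1995) and Müller and Neykov (2003), and a general $\sqrt n$ asymptotic theory was given by Čížek (2008). Vandev and Neykov (1998) introduced the Weighted Least Trimmed Estimator of order $k$, WLTE(k). They found its breakdown point in linear regression with exponential power errors, for unknown scale and any fixed exponent $q\ge1$. With equal weights, this family joins the LTS estimator ($q=2$) to the LQS estimator ($q\to\infty$).

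Since the breakdown point does not depend on $q$, one would like the data to choose it. Without trimming, data-driven choice of $q$ is an established way to gain accuracy; see Lai and Lee (2008). In this paper we ask which $q$ the trimmed likelihood itself chooses, and what the choice does to the regression estimate. We have not found this question in the literature.

Let $k/n\to\alpha$. Let $\lambda$ be the ratio of the error density at the trimming point to its average over the retained range, and put $\lambda_*=e^{\gamma-1}$. The asymptotic results assume bounded random regressors and independent errors with a smooth, symmetric, strictly unimodal density. In particular:

- for equal weights and a density that is log-concave on the retained range, $\lambda>\lambda_*$ implies that the estimate of $q$ is at least of order $n/\log n$, and that the regression estimate is asymptotically equivalent to LQS. Because $\log2>e^{\gamma-1}$, this includes all log-concave densities at the highest breakdown point;

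- in the same setting, $\lambda=\lambda_*$ implies that the regression estimate and the reciprocal of the estimated exponent have a joint cube-root limit law;

- for equal weights and $\lambda<\lambda_*$, the estimate of $q$ is bounded in probability and the rate is $\sqrt n$. With weights that decrease sufficiently, this holds for every $\alpha\in(0,1)$ and without log-concavity.

Thus, at the highest breakdown point and with equal weights, the trimmed likelihood selects the one member of the family that lacks the rate $\sqrt n$. It does so even when the errors are exactly normal or Laplace.

Section 2 defines the estimator and gives its breakdown point. Section 3 finds the exponent selected in the population. Sections 4 and 5 treat the rates $n^{1/3}$ and $\sqrt n$ respectively. Theorem 1 is proved where it is stated, and the other theorems in Section 6.

## 2 Definition of the estimator and its breakdown point

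Consider the model
$$y_i=x_i^T\beta_0+\varepsilon_i,\qquad x_i\in R^p,\quad i=1,\dots,n .$$
Put $a_i(\beta)=|y_i-x_i^T\beta|$, with ordered values $a_{(1)}(\beta)\le\dots\le a_{(n)}(\beta)$. The working density of the errors is
$$\phi(\varepsilon;\sigma,q)=\frac{\exp(-|\varepsilon/\sigma|^q)}{2\sigma\,\Gamma(1+1/q)},\qquad 1\le q<\infty,$$
and the rectangular density on $[-\sigma,\sigma]$ for $q=\infty$. Up to a rescaling of $\sigma$, this is the family of Vandev and Neykov (1998). Throughout, $s=1/q\in[0,1]$.

Let $w_1,\dots,w_k\ge0$ with $w_k>0$, and put $W=\sum_{i\le k}w_i$. The WLTE(k) criterion is $-\sum_{i\le k}w_i\log\phi(a_{(i)}(\beta);\sigma,q)$. Define
$$\mu(\beta,s)=\Big(\frac1W\sum_{i\le k}w_i\,a_{(i)}(\beta)^q\Big)^{1/q},\qquad c(s)=\Gamma(1+s)\Big(\frac es\Big)^s ,$$
with $\mu(\beta,0)=a_{(k)}(\beta)$ and $c(0)=1$. For $\mu>0$ the criterion is minimal at $\sigma=q^{1/q}\mu$, where it equals $W\log(2S_n)$ with
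$$S_n(\beta,s)=c(s)\,\mu(\beta,s).$$
This function is continuous on $R^p\times[0,1]$.

**Definition 1.** The WLTE(k) estimator with estimated exponent is any global minimizer $(\hat\beta,\hat s)$ of $S_n$ on $R^p\times[0,1]$, and $\hat q=1/\hat s$. The LQS estimator $\tilde\beta$ is any minimizer of $S_n(\beta,0)=a_{(k)}(\beta)$.

From $-\gamma s\le\log\Gamma(1+s)\le0$ we obtain
$$1\le c(s)\le(e/s)^s\le e,\qquad (w_k/W)^s\,a_{(k)}(\beta)\le\mu(\beta,s)\le a_{(k)}(\beta).\tag{1}$$

As in Vandev and Neykov (1998), the breakdown point is the largest fraction of the observations that can be replaced arbitrarily while the estimate remains bounded. The $x_i$ are in general position if every $p$ of them are linearly independent.

**Theorem 1.** Let the $x_i$ be in general position and $(n+p+1)/2\le k\le n$. Then $\hat\beta$ exists and its breakdown point is $(n-k)/n$.

**Proof.** Replace at most $n-k+1$ observations. At least $2k-n-1\ge p$ of the $k$ smallest residuals then belong to original observations. Hence $a_{(k)}(\beta)\ge C\|\beta\|-Y$, where $C>0$ and $Y=\max|y_i|$ depend only on the original sample. By (1),
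$$S_n(\beta,s)\ge(w_k/W)(C\|\beta\|-Y),$$
so a minimizer exists. If at most $n-k$ observations are replaced, then $S_n(\hat\beta,\hat s)\le a_{(k)}(0)\le Y$. This bounds $\hat\beta$ uniformly.

Now replace $n-k+1$ observations by $(x,y)=(Lu,L^2)$, where $u$ is a unit vector and $L\to\infty$. Then $S_n(Lu,0)=O(L)$. On any bounded set of $\beta$, however, $a_{(k)}(\beta)\ge L^2/2$ for large $L$. By (1), $\hat\beta$ leaves every bounded set. **Q.E.D.**

## 3 The exponent selected in the population

The following conditions are assumed in the rest of the paper.

**(A)** The pairs $(x_i,\varepsilon_i)$ are independent and identically distributed. The vector $x_i$ is bounded and independent of $\varepsilon_i$, and $\Sigma=E\,x_ix_i^T$ is nonsingular.

**(B)** The errors have an even, locally Lipschitz density $f$, which is twice continuously differentiable with $f'<0$ on $(0,\infty)$.

**(C)** $k=\alpha n+O(1)$ with $0<\alpha<1$, and $w_i=\omega((i-1)/k)$. The function $\omega$ is continuous and nonincreasing on $[0,1]$, positive on $[0,1)$, and $\int_0^1\omega=1$.

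Condition (B) holds for the exponential power laws with finite exponent at least 1, and for the logistic and Student laws. Equal weights correspond to $\omega\equiv1$.

Under (C), $S_n$ is the minimum of finitely many criteria, one for each ordered subsample of size $k$. Each of these attains its minimum, so the estimator exists for every sample. We take any measurable version.

Let $F_0$ be the distribution function of $|\varepsilon_i|$, let $Q_0$ be its inverse, and put $z=Q_0(\alpha)$. The population counterpart of $S_n(\beta_0,s)$ is
$$S(s)=c(s)\Big(\int_0^1\omega(v)\,Q_0(\alpha v)^q\,dv\Big)^{1/q},\qquad S(0)=z .$$

**Definition 2.** The edge ratio of $f$ at level $\alpha$ is $\lambda=2zf(z)/\alpha$. Its critical value is $\lambda_*=e^{\gamma-1}=0.65522\ldots$

Note that $0<\lambda<1$. The ratio is close to 1 when the retained errors are nearly uniform on $[-z,z]$.

**Theorem 2.** Assume (B) and (C).

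(i) If $\omega(1)\lambda<\lambda_*$, then $\min_sS(s)<S(0)$.

(ii) If $\omega\equiv1$, $f$ is log-concave on $[-z,z]$ and $\lambda\ge\lambda_*$, then
$$\log S(s)\ge\log S(0)+s^2/30,\qquad 0\le s\le1 .$$

Part (i) is a local statement at $q=\infty$. Part (ii) shows that, under log-concavity, the same local condition decides the comparison with all $q\ge1$.

Let $t_*=0.793\ldots$ be the root of $(e^t-1)/t=e^{1-\gamma}$.

**Corollary 1.** Let $f$ satisfy (B) and be log-concave on $R$. There is a unique $\alpha_*\in(0,1)$ such that $\lambda>\lambda_*$ for $\alpha<\alpha_*$ and $\lambda<\lambda_*$ for $\alpha>\alpha_*$. Moreover,
$$\alpha_*\ge1-e^{-t_*}=0.547\ldots,$$
with equality for the Laplace law.

Some values, rounded to three decimals, are given below.

| Errors | $\lambda$ (standard scale) | $\lambda$ at $\alpha=1/2$ | $\alpha_*$ |
|---|---|---|---|
| Laplace | $z/(e^z-1)$ | 0.693 | 0.548 |
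| logistic | $z/\sinh z$ | 0.824 | 0.680 |
| normal | $\sqrt{2/\pi}\,z\,e^{-z^2/2}/\alpha$ | 0.857 | 0.731 |

Theorem 2 also applies to some heavy-tailed laws. Take $\alpha=1/2$ and equal weights. The Student density with two degrees of freedom is log-concave on $[-z,z]$ and has $\lambda=3/4$, so $q=\infty$ is selected. The Cauchy density has $\lambda=2/\pi<\lambda_*$, so a finite exponent is selected.

## 4 Equal weights and the cube-root rate

Let $Z(b,v)$, $b\in R^p$, $v\in R$, be a continuous centred Gaussian process with $Z(0,0)=0$ and
$$E\big(Z(b,v)-Z(b',v')\big)^2=2f(z)\,E\max\{|v-v'|,\ |x_1^T(b-b')|\}.$$
Put
$$A=\frac{z|f'(z)|}{f(z)}-1+\frac{\pi^2}{12},$$
and for $\tau\ge0$ define
$$X(b,\tau)=|f'(z)|\,b^T\Sigma b+2zf(z)A\,\tau^2-\int_0^\infty Z(b,-z\tau t)\,e^{-t}\,dt .$$

**Theorem 3.** Assume (A)–(C), let $\omega\equiv1$, and let $f$ be log-concave on $[-z,z]$.

(i) If $\lambda>\lambda_*$, there is a constant $C>0$ such that $P(\hat q\ge Cn/\log n)\to1$. Moreover,
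$$n^{1/3}(\hat\beta-\tilde\beta)\xrightarrow{P}0,\qquad n^{1/3}(\hat\beta-\beta_0)\xrightarrow{d}\operatorname*{argmin}_bX(b,0).$$

(ii) If $\lambda=\lambda_*$, then $A>0$ and
$$\big(n^{1/3}(\hat\beta-\beta_0),\ n^{1/3}/\hat q\big)\xrightarrow{d}\operatorname*{argmin}_{b,\ \tau\ge0}X(b,\tau).$$

In both cases the minimizer is almost surely unique, and its component $b$ is nonzero with positive probability.

The limit in (i) is the one found by Kim and Pollard (1990) for the LMS estimator, and our proof uses their empirical process method. In (ii) their process is smoothed by an exponential kernel, whose bandwidth $\tau$ is chosen by the same minimization.

By Corollary 1, part (i) applies to every log-concave density satisfying (B) whenever $\alpha\le0.547$. This includes the choice $k=\lceil(n+p+1)/2\rceil$, which gives the highest breakdown point in Theorem 1.

**Remark 1.** Berenguer-Rico, Johansen and Nielsen (2019) showed that the LMS estimator is a maximum likelihood estimator in a model with uniformly distributed good errors. In Theorem 3 the errors are not uniform, and the rectangular fit is produced by the trimming. Likelihoods that account for the trimming through truncation or censoring, as in Cuesta-Albertos, Matrán and Mayo-Iscar (2008), are different criteria and are not treated here.

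## 5 Decreasing weights and the square-root rate

For $1\le q<\infty$ define
$$\psi_q(\varepsilon)=q\,\mathrm{sign}(\varepsilon)\,|\varepsilon|^{q-1}\,\omega\big(F_0(|\varepsilon|)/\alpha\big)\,1\{|\varepsilon|\le z\},\qquad J(q)=-\int\psi_qf'>0 .$$
Let $\mathcal Q$ be the set of $q\in[1,\infty]$ for which $S(1/q)$ is minimal.

**Theorem 4.** Assume (A)–(C) and $\omega(1)\lambda<\lambda_*$. Then $\mathcal Q$ is a finite subset of $[1,\infty)$, the distance from $\hat q$ to $\mathcal Q$ tends to zero in probability, and
$$\sqrt n(\hat\beta-\beta_0)=\frac{\Sigma^{-1}}{J(\hat q)\sqrt n}\sum_{i=1}^nx_i\,\psi_{\hat q}(\varepsilon_i)+o_p(1)=O_p(1).$$
If $\mathcal Q=\{q_*\}$, the limit law is normal with mean zero and covariance $J(q_*)^{-2}E\psi_{q_*}^2(\varepsilon_1)\,\Sigma^{-1}$.

We do not prove that $\mathcal Q$ is always a single point. The rate does not depend on this. Theorems 3 and 4, together with Corollary 1, give the following characterization.

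**Corollary 2.** Assume (A)–(C), equal weights and a log-concave $f$. Then $\hat\beta$ is $\sqrt n$-consistent if and only if $\alpha>\alpha_*$.

**Remark 2.** Since $\lambda<1$, Theorem 4 holds for every $\alpha$ and every $f$ satisfying (B) as soon as $\omega(1)\le\lambda_*$. The weights $w_i\propto k+1-i$ are an example. By Theorem 1, they give the same breakdown point as equal weights.

Rank weights have been used with a fixed loss by Hössjer (1994) and Víšek (2011). When the exponent is estimated, they can change the rate of convergence.

## 6 Appendix

The proof of Theorem 2 needs two elementary inequalities.

**Lemma 1.** For $0<s\le1$,
$$\frac{\log\Gamma(1+s)}s\ge-\gamma+\frac s2,\qquad \log(1+s)\le\frac{s(6+s)}{6+4s}.$$

**Proof of Lemma 1.** The Weierstrass product gives
$$\frac{\log\Gamma(1+s)}s+\gamma=\int_0^1\sum_{j\ge1}\frac{sv}{j(j+sv)}\,dv\ge\int_0^1sv\sum_{j\ge1}\frac1{j(j+1)}\,dv=\frac s2 .$$
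In the second inequality, the right side minus the left side vanishes at $0$ and has derivative $4s^3/\{(1+s)(6+4s)^2\}\ge0$. **Q.E.D.**

**Proof of Theorem 2.** Let $g(u)=2zf(zu)/\alpha$. This is a probability density on $[0,1]$ with $g(1)=\lambda$. Put $H(s)=\log(S(s)/z)$. The substitution $u=Q_0(\alpha v)/z$ yields
$$\frac{H(s)}s=1+\frac{\log\Gamma(1+s)}s-\log(1+s)+\log\int_0^1(q+1)u^q\,g(u)\,\omega\Big(\frac{F_0(zu)}\alpha\Big)du .\tag{2}$$
As $s\to0$, the density $(q+1)u^q$ concentrates at $u=1$. Hence $H(s)/s\to\log(\omega(1)\lambda/\lambda_*)$, where the value $-\infty$ is allowed. This proves (i).

For (ii), let $g_*(u)=\lambda_*e^{t_*(1-u)}$. By the definition of $t_*$, this is a probability density on $[0,1]$. The function $\log g-\log g_*$ is concave and is nonnegative at $1$, so $\{g\ge g_*\}$ is an interval $[u_0,1]$. Consequently $(u^q-u_0^q)(g-g_*)\ge0$ on $[0,1]$. Integrating this and using Jensen's inequality, we get
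$$\int_0^1(q+1)u^qg\,du\ge\int_0^1(q+1)u^qg_*\,du\ge\lambda_*\exp\Big(\frac{t_*}{q+2}\Big).$$
We have $t_*>3/4$, because $(e^{3/4}-1)/(3/4)<1.49$ and $e^{1-\gamma}>1.52$. Therefore (2) and Lemma 1 give
$$\frac{H(s)}s\ge\frac s2-\frac{s(6+s)}{6+4s}+\frac{3s}{4(1+2s)}=\frac{s\,(3/2-2s+2s^2)}{(1+2s)(6+4s)}\ge\frac s{30}.$$
**Q.E.D.**

For $\omega\equiv1$, the integral in (2) equals $g(1)-g'(1)s+O(s^2)$. Also $s^{-1}\log\Gamma(1+s)=-\gamma+\pi^2s/12+O(s^2)$. Hence
$$H(s)=s\log(\lambda/\lambda_*)+As^2+O(s^3).\tag{3}$$
In particular, $A\ge1/30$ under the conditions of Theorem 3(ii).

**Proof of Corollary 1.** We have $1/\lambda=\int_0^1f(zu)/f(z)\,du$. The function $-f'/f$ is positive and nondecreasing on $(0,\infty)$, so the integrand increases strictly with $z$ for $u<1$. Thus $\lambda$ decreases continuously and strictly in $\alpha$. It tends to $1$ as $\alpha\to0$, and to $0$ as $\alpha\to1$ because $zf(z)\to0$. This defines $\alpha_*$.

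A log-concave density has a log-concave survival function. Hence $-\log(1-F_0)$ is convex and vanishes at $0$, which gives $2zf(z)/(1-\alpha)\ge-\log(1-\alpha)$. Equality holds for the Laplace law. At $\alpha=1-e^{-t_*}$ this inequality reads $\lambda\ge t_*/(e^{t_*}-1)=\lambda_*$. **Q.E.D.**

From now on we take $\beta_0=0$, which is allowed by regression equivariance. Put
$$F(\beta,r)=P(a_1(\beta)\le r),\qquad F_n(\beta,r)=\frac1n\#\{i:a_i(\beta)\le r\},$$
and write $D_n=F_n-F$ and $\ell=n^{-1}\log n$. The sets $\{|\varepsilon-x^T\beta|\le r\}$ form a Vapnik–Chervonenkis (VC) class, and so do their differences. We use four standard consequences.

**(E1)** $\sup_{\beta,r}|D_n(\beta,r)|=O_p(n^{-1/2})$, since VC classes are Donsker.

**(E2)** There is a constant $K$ such that, with probability tending to one, for all $\beta,r,r'$,
$$|D_n(\beta,r)-D_n(\beta,r')|\le K\big(\sqrt{|r-r'|\,\ell}+\ell\big).$$
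This is the relative deviation inequality for VC classes (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It is applied to sets of probability at most $2f(0)|r-r'|$.

**(E3)** For each $\eta>0$ there are random variables $M_n=O_p(1)$ such that, for $\|\beta\|\le1$ and $0\le r\le2z$,
$$|D_n(\beta,r)-D_n(0,z)|\le\eta\big(\|\beta\|^2+(r-z)^2\big)+n^{-2/3}M_n .$$
This is Lemma 4.1 of Kim and Pollard (1990). Its envelope condition holds because the sets with $\|\beta\|+|r-z|\le R$ differ from $\{|\varepsilon|\le z\}$ only inside one set of probability $O(R)$.

**(E4)** The processes
$$n^{2/3}\{D_n(n^{-1/3}b,\,z+n^{-1/3}v)-D_n(0,z)\}$$
converge weakly to $Z(b,v)$ in the uniform norm on compact sets. This follows from Theorem 2.11.22 of van der Vaart and Wellner (1996). The envelopes are $n^{1/6}$ times indicators of sets of probability $O(n^{-1/3})$. The variance of an increment $(\Delta b,\Delta v)$ is $O(\|\Delta b\|+|\Delta v|)$, and it converges to
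$$f(z)\,E\big(|\Delta v+x^T\Delta b|+|\Delta v-x^T\Delta b|\big),$$
which is the variance that defines $Z$.

The next lemma is used for both Theorems 3 and 4.

**Lemma 2.** Under (A)–(C), $\hat\beta\to0$, $\tilde\beta\to0$ and $S(\hat s)\to\min S$ in probability.

**Proof of Lemma 2.** For $\delta\ge0$ let $F_\delta(r)=\sup_{\|\beta\|\ge\delta}F(\beta,r)$. By (B), $P(|\varepsilon-d|\le r)$ decreases strictly in $|d|$ for $r>0$, so the supremum is attained on the sphere $\|\beta\|=\delta$. Thus $F_\delta$ is a continuous, strictly increasing distribution function on $[0,\infty)$, and for $\delta=0$ it is the $F_0$ of Section 3. For $\delta>0$ we have $F_\delta<F_0$ on $(0,\infty)$, because $\Sigma$ is nonsingular.

Let $Q_\delta$ be the inverse of $F_\delta$. Define $S^\delta$ as $S$ was defined, with $Q_\delta$ in place of $Q_0$. Then $S^\delta$ is continuous on $[0,1]$, $S^0=S$, and $S^\delta>S$ for $\delta>0$.

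By (E1), uniformly in $i\le k$,
$$\inf_{\|\beta\|\ge\delta}a_{(i)}(\beta)\ge Q_\delta(i/n)-o_p(1),\qquad a_{(i)}(0)=Q_0(i/n)+o_p(1).\tag{4}$$
A weighted power mean of order $q\ge1$ is monotone in its arguments and 1-Lipschitz for the maximum norm. The weighted power means of the numbers $Q_\delta(i/n)$, $i\le k$, converge to $S^\delta(s)/c(s)$ for each $s\in[0,1]$. This convergence is uniform, since they are monotone in $s$ and the limit is continuous. Therefore, uniformly in $s$,
$$\inf_{\|\beta\|\ge\delta}S_n(\beta,s)\ge S^\delta(s)-o_p(1),\qquad S_n(0,s)=S(s)+o_p(1).$$
Taking $\delta>0$ proves the first two claims, and taking $\delta=0$ proves the third. **Q.E.D.**

Theorem 3 rests on an expansion of the criterion near $q=\infty$ and on the properties of $X$.

**Lemma 3.** Let $\omega\equiv1$ and $\delta_n\to0$, and put $N=\|\beta\|^2+s^2+n^{-2/3}$. Uniformly in $\|\beta\|+s\le\delta_n$,
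$$\log\frac{S_n(\beta,s)}z=H(s)+\frac1{2zf(z)}\Big(|f'(z)|\,\beta^T\Sigma\beta-\int_0^\infty D_n(\beta,ze^{-st})e^{-t}dt\Big)+o_p(N).$$

**Proof of Lemma 3.** We work on the event in (E2), and write $r_n=a_{(k)}(\beta)$.

*Step 1: the case $s=0$.* Letting $r'\uparrow r$ in (E2) shows that the jumps of $F_n(\beta,\cdot)$ are at most $K\ell$. Hence
$$F_n(\beta,r_n)=k/n+O(\ell)=\alpha+O(\ell).$$
By (E1), $r_n\to z$ uniformly. For $r$ near $z$, Taylor's formula and the symmetry of $f$ give
$$F(\beta,r)=F_0(r)+f'(r)\,\beta^T\Sigma\beta+O(\|\beta\|^3).$$
Consequently $r_n-z=O_p(n^{-1/2}+\|\beta\|^2)$. By (E2),
$$\sup_{0\le u\le1}|D_n(\beta,r_nu)-D_n(\beta,zu)|=O_p\big(\sqrt\ell\,(n^{-1/4}+\|\beta\|)\big)=o_p(N).\tag{5}$$
Substituting into $F(\beta,r_n)+D_n(\beta,r_n)=\alpha+O(\ell)$, we obtain
$$\log\frac{r_n}z=\frac{|f'(z)|\,\beta^T\Sigma\beta-D_n(\beta,z)}{2zf(z)}+o_p(N).\tag{6}$$

*Step 2: the case $s\le\ell\log n$.* By (1),
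$$|\log S_n(\beta,s)-\log r_n|\le s\log(e/s)+s\log k=O(n^{-1}\log^3n).\tag{7}$$
Further, $H(s)=O(s)$ by (3). By (E2), the integral in the lemma differs from $D_n(\beta,z)$ by $O(\sqrt{s\ell}+\ell)$. All these terms are $o(n^{-2/3})$, so (6) gives the claim.

*Step 3: an identity for $s>0$.* For $r<r_n$, exactly $k-nF_n(\beta,r)$ of the $k$ smallest residuals exceed $r$. Hence
$$\Big(\frac{\mu(\beta,s)}{r_n}\Big)^q=\frac nk\int_0^1qu^{q-1}\Big(\frac kn-F_n(\beta,r_nu)\Big)du .$$
Insert $k/n=F_n(\beta,r_n)+O(\ell)$ and $F_n=F+D_n$, and integrate the terms in $F$ by parts. The right side becomes $s\Lambda+\xi/\alpha$, where
$$\Lambda=\frac{r_n}\alpha\int_0^1qu^q\,E\big[f(r_nu+x^T\beta)+f(r_nu-x^T\beta)\big]du,$$
$$\xi=D_n(\beta,r_n)-\int_0^\infty D_n(\beta,r_ne^{-st})e^{-t}dt+O(\ell).$$
The expectation is taken over $x$ only. Therefore
$$\log S_n(\beta,s)=\log r_n+\log\Gamma(1+s)+s+s\log\Big(\Lambda+\frac\xi{\alpha s}\Big).\tag{8}$$

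Put $\Lambda_0=\int_0^1qu^qg(u)\,du=\lambda+O(s)$, so that $H(s)=\log\Gamma(1+s)+s+s\log\Lambda_0$. To compare $\Lambda$ with $\Lambda_0$, split the integrals at $u=1/2$. The part $u<1/2$ is $O(2^{-q})=O(s^2)$, and Taylor's formula applies to the other part. To bound $\xi$, use (E2) with Jensen's inequality, and also (E1). With a nonrandom constant $K_1$ we find
$$\Lambda-\Lambda_0=O_p(\|\beta\|^2+s^2+n^{-1/2}),\qquad|\xi|\le K_1(\sqrt{s\ell}+\ell),\qquad\xi=O_p(n^{-1/2}).\tag{9}$$

*Step 4: the case $s>\ell\log n$.* By (9), $\xi/s\to0$ uniformly and $\xi^2/s=O(\ell)$. Thus
$$s\log\Big(\Lambda+\frac\xi{\alpha s}\Big)=s\log\Lambda+\frac\xi{\alpha\Lambda}+O_p(\ell)=s\log\Lambda_0+\frac\xi{\alpha\lambda}+o_p(N).$$
The last step uses (9) and $sn^{-1/2}=o(N)$. Now recall that $\alpha\lambda=2zf(z)$, replace $r_n$ by $z$ in $\xi$ according to (5), and substitute (6) into (8). The two terms $D_n(\beta,z)$ cancel, and the claim follows. **Q.E.D.**

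**Lemma 4.** Almost surely $X(\cdot,0)$ has a unique minimizer, and so has $X$ if $A>0$. In both cases the component $b$ of the minimizer is nonzero with positive probability.

**Proof of Lemma 4.** For $R>0$, the process $Z(Rb,Rv)$ has the law of $\sqrt R\,Z(b,v)$. The Borel–Cantelli lemma over dyadic balls therefore gives $|Z(b,v)|=O(1+\|b\|+|v|)$ almost surely. So the processes in question are continuous and tend to infinity, and their minima are attained.

Let $B_+$ and $B_-$ be independent white noises on $R^p\times R$ with intensity $f(z)P(dx)\,du$. We may take
$$Z(b,v)=\sum_\pm\int\big(1\{u\le v\pm x^Tb\}-1\{u\le0\}\big)\,dB_\pm(x,u).$$
The random part of $X(b,\tau)$ then has the kernels $P(u\le\pm x^Tb-z\tau T)-1\{u\le0\}$, where $T$ is standard exponential. These determine $\tau$ and, for almost all $x$, the value $x^Tb$. Since $\Sigma$ is nonsingular, they determine $(b,\tau)$. Hence all increments of $X$ between distinct points have positive variance. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer (Kim and Pollard, 1990, Lemma 2.6).

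Finally, $X(0,\cdot)$ depends only on the noises on $\{u\le0\}$. Given these, $X(b,0)$ is normal with variance $f(z)E|x^Tb|$, which is positive for $b\ne0$. So with positive probability $X(b,0)$ is smaller than the minimum over the points with $b=0$. **Q.E.D.**

**Proof of Theorem 3.** By Theorem 2(ii) and Lemma 2, there is a sequence $\delta_n\to0$ such that $\|\hat\beta\|+\hat s\le\delta_n$ and $\|\tilde\beta\|\le\delta_n$ with probability tending to one. Define
$$X_n(b,\tau)=n^{2/3}\Big\{2zf(z)\log\frac{S_n(n^{-1/3}b,\,n^{-1/3}\tau)}z+D_n(0,z)\Big\}.$$
Apply Lemma 3, the bound $H(s)\ge s^2/30$, and (E3) with a small $\eta$, noting that $\int_0^\infty(1-e^{-st})^2e^{-t}dt\le2s^2$. For some $C_1>0$ this gives, uniformly in $\|b\|+\tau\le n^{1/3}\delta_n$,
$$X_n(b,\tau)\ge C_1(\|b\|^2+\tau^2)-O_p(1),\qquad X_n(0,0)=o_p(1).\tag{10}$$
Thus $n^{1/3}(\hat\beta,\hat s)$ and $n^{1/3}\tilde\beta$ are bounded in probability.

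(ii) By (3), $n^{2/3}H(n^{-1/3}\tau)\to A\tau^2$. Also
$$n^{1/3}z\big(e^{-n^{-1/3}\tau t}-1\big)\to-z\tau t$$
uniformly for bounded $\tau$ and $t$. Hence (E4) applies to the part $t\le t_0$ of the integral in Lemma 3.

For bounded $(b,\tau)$, (E3) shows that the part $t>t_0$ contributes at most $O_p(1)\int_{t_0}^\infty(1+t^2)e^{-t}dt$ to $X_n$, where the factor $O_p(1)$ does not depend on $t_0$. The corresponding part of $X$ also vanishes as $t_0\to\infty$. Therefore $X_n$ converges weakly to $X$ on compact sets.

The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) states that tight approximate minimizers of such processes converge in law to the unique minimizer of the continuous limit. With Lemma 4, this proves (ii).

(i) Let $s\ge K_2\ell$ and $\|\beta\|+s\le\delta_n$. By (8) and (9), uniformly and with probability tending to one,
$$\frac1s\log\frac{S_n(\beta,s)}{S_n(\beta,0)}\ge1-\gamma+\log\Big(\lambda-o_p(1)-\frac{K_1}\alpha\big(K_2^{-1/2}+K_2^{-1}\big)\Big).$$
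Since $\lambda>\lambda_*$, the right side is positive with probability tending to one if the constant $K_2$ is large. No such $(\beta,s)$ can be a minimizer, so $P(\hat s<K_2\ell)\to1$. This is the claim about $\hat q$.

By (7), both $n^{1/3}\hat\beta$ and $n^{1/3}\tilde\beta$ now minimize $X_n(\cdot,0)$ up to $o_p(1)$. By Lemma 3 and (E4), this process converges weakly to $X(\cdot,0)$ on compact sets. Apply the argmax theorem to $X_n(b,0)+X_n(b',0)$. The pair $n^{1/3}(\hat\beta,\tilde\beta)$ converges in law to $(b_*,b_*)$, where $b_*$ is the minimizer of $X(\cdot,0)$. This gives the two remaining claims. **Q.E.D.**

For the proof of Theorem 4 put
$$\psi_{r,q}(\varepsilon)=q\,\mathrm{sign}(\varepsilon)|\varepsilon|^{q-1}1\{|\varepsilon|\le r\},\qquad J(r,q)=-\int\psi_{r,q}f',$$
$$V_n(r,q)=n^{-1/2}\sum_{i=1}^nx_i\,\psi_{r,q}(\varepsilon_i).$$

**Lemma 5.** Fix $q_1<\infty$ and let $\delta_n\to0$. On the set $0\le r\le z+1$, $1\le q\le q_1$, the processes $V_n$ converge weakly to a continuous Gaussian process. Uniformly on this set and in $\|\beta\|\le\delta_n$,
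$$\frac1n\sum_{i=1}^n\big[\min(a_i(\beta),r)^q-\min(a_i(0),r)^q\big]=\frac{J(r,q)}2\beta^T\Sigma\beta-\frac{\beta^TV_n(r,q)}{\sqrt n}+o_p\Big(\|\beta\|^2+\frac{\|\beta\|}{\sqrt n}\Big).\tag{11}$$

**Proof of Lemma 5.** The left side of (11) equals
$$-\int_0^1\frac1n\sum_{i=1}^n\beta^Tx_i\,\psi_{r,q}(\varepsilon_i-ux_i^T\beta)\,du .$$
The functions $\psi_{r,q}$ are odd, uniformly bounded, and supported in a fixed interval. The difference quotients of $f$ converge to $f'$ locally in $L^1$. Hence $E\psi_{r,q}(\varepsilon_1-d)=-J(r,q)\,d+o(|d|)$ uniformly, and the expectation of the left side is $J(r,q)\beta^T\Sigma\beta/2+o(\|\beta\|^2)$.

The $\psi_{r,q}$ also have uniformly bounded variation. So each coordinate of $x\,\psi_{r,q}(\varepsilon-x^T\beta)$ lies in a fixed multiple of the closed symmetric convex hull of the bounded VC class of functions
$$x^{(j)}1\{\varepsilon-x^T\beta>v\},\qquad x^{(j)}1\{\varepsilon-x^T\beta\ge v\}.$$
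Such a hull is Donsker (van der Vaart and Wellner, 1996, Section 2.10). By dominated convergence, $x\,\psi_{r,q}(\varepsilon-x^T\beta)$ is continuous in $L^2(P)$ as a function of $(\beta,r,q)$, and hence uniformly continuous on compact sets. This gives the convergence of $V_n$. It also shows that the centred empirical process at $(u\beta,r,q)$ equals $V_n(r,q)+o_p(1)$ uniformly, which proves (11). **Q.E.D.**

**Proof of Theorem 4.** The function $S$ is continuous on $[0,1]$ and extends analytically to $s>0$. By Theorem 2(i) it is not constant, and its minimizers are bounded away from $0$. Hence they are finite in number. Lemma 2 gives the convergence of $\hat q$. In particular, there are $q_1<\infty$ and $\delta_n\to0$, with $\sqrt n\,\delta_n\to\infty$, such that $\hat q\le q_1$ and $\|\hat\beta\|\le\delta_n$ with probability tending to one.

For $j\le k$ we use the familiar formula
$$\sum_{i\le j}a_{(i)}^q=\max_{r\ge0}\Big[\sum_{i=1}^n\min(a_i,r)^q-(n-j)r^q\Big],$$
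in which the maximum is attained at $r=a_{(j)}$. It shows that
$$\frac1n\sum_{i\le j}\big[a_{(i)}(\beta)^q-a_{(i)}(0)^q\big]$$
lies between the values of the left side of (11) at $r=a_{(j)}(0)$ and at $r=a_{(j)}(\beta)$. By (4) and the boundedness of $x$, both of these values of $r$ equal $Q_0(j/n)+o_p(1)$, uniformly in $j$ and in $\|\beta\|\le\delta_n$. Since $J$ is continuous and $V_n$ is asymptotically equicontinuous, the displayed quantity has the expansion (11) with $r=Q_0(j/n)$, uniformly in $j$.

Multiply by $d_j=w_j-w_{j+1}\ge0$, where $w_{k+1}=0$, and sum over $j$. The measures with masses $d_j$ at the points $j/k$ have total mass $\omega(0)$. They converge weakly to the measure $\nu$ with $\nu[v,1]=\omega(v)$, and
$$\int\psi_{Q_0(\alpha v),q}\,\nu(dv)=\psi_q .$$
Weak convergence is uniform over bounded equicontinuous families of functions. Writing $V_n(q)=n^{-1/2}\sum_ix_i\psi_q(\varepsilon_i)$, we therefore obtain, uniformly in $q\le q_1$ and $\|\beta\|\le\delta_n$,
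$$\frac1n\sum_{i\le k}w_i\big[a_{(i)}(\beta)^q-a_{(i)}(0)^q\big]=\frac{J(q)}2\beta^T\Sigma\beta-\frac{\beta^TV_n(q)}{\sqrt n}+o_p\Big(\|\beta\|^2+\frac{\|\beta\|}{\sqrt n}\Big).$$

Here $J(q)$ is continuous and positive, and $\sup_q\|V_n(q)\|=O_p(1)$. The estimate $\hat\beta$ minimizes the left side at $q=\hat q$. Comparison with $\beta=0$ gives $\hat\beta=O_p(n^{-1/2})$. Comparison with $\beta=n^{-1/2}J(\hat q)^{-1}\Sigma^{-1}V_n(\hat q)$ then gives the stated expansion. If $\mathcal Q=\{q_*\}$, equicontinuity yields $V_n(\hat q)=V_n(q_*)+o_p(1)$, and the central limit theorem completes the proof. **Q.E.D.**
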